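\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,titlesec}
\titlelabel{\thetitle.\quad}
\titleformat*{\section}{\bfseries\large\centering}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\tp}{\mathrm{T}}

\begin{document}
\title{\bf Bounds on the relative treatment effect under low-rank dependence between potential outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative treatment effect $\gamma=\pr\{Y(1)>Y(0)\}-\pr\{Y(1)<Y(0)\}$ equals the identifiable Mann--Whitney contrast $\gamma_I$ when the probability matrix of the potential outcomes has rank one. \citet{LZD} bounded $\gamma$ with no restriction on this matrix. We ask what happens at the ranks in between. For $r\ge2$ and at least $2r+1$ categories, we find the exact set of pairs $(\gamma_I,\gamma)$ allowed by rank at most $r$. In particular, $|\gamma-\gamma_I|\le1-1/r$ on every scale. For given marginals with a bounded likelihood ratio, a scalar recursion counts the rank needed to reach a given $\gamma$. The count is asymptotically exact as it grows, up to a rounding error in $\gamma$ that is absent for continuous outcomes. Under independence within $r$ latent classes, the largest $\gamma$ over all models with equal marginals is $(1-1/r)^2$. For two classes of equal size, we give closed-form sharp bounds for arbitrary ordinal marginals.
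\end{abstract}

\section{Between independent and arbitrary potential outcomes}\label{sec:intro}

Let $Y(1)$ and $Y(0)$ be the outcomes that a unit would have with and without treatment, recorded on an ordered scale $0,\ldots,J-1$ on which larger is better. Write $p_{kl}=\pr\{Y(1)=k,Y(0)=l\}$ and $\bm P=(p_{kl})$. A randomized experiment identifies the row sums $\bm p_1=(p_{k+})$ and the column sums $\bm p_0=(p_{+l})$, and nothing else about $\bm P$. The relative treatment effect and its value under independence are
\[
\gamma=\sum_{k,l}\sgn(k-l)\,p_{kl},\qquad \gamma_I=\sum_{k,l}\sgn(k-l)\,p_{k+}p_{+l}.
\]
The first compares a unit with itself. The second compares two different units, and is the target of the Mann--Whitney statistic and of the models in \citet{AK}. They can have opposite signs \citep{Hand,Fay}.

Building on \citet{LDD}, \citet{LZD} found the sharp bounds $\gamma_L\le\gamma\le\gamma_U$ given the marginals, and \citet{GSJ} obtained bounds under confounding and noncompliance. The interval $[\gamma_L,\gamma_U]$ is often wide, and \citet{LZD} proposed to replace $\gamma_L$ by $\gamma_I$ when negative association is implausible. For the probabilities of benefit and of no harm, \citet{MR} showed that positive quadrant and regression dependence do not justify such a replacement, and gave a condition that does. \citet{HL} instead identified such parameters through a parametric copula.

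We restrict the number of dimensions of the dependence and leave its sign and shape free. Independence says that $\rank(\bm P)=1$, whereas $[\gamma_L,\gamma_U]$ allows rank $J$. How far from $\gamma_I$ can a matrix of rank $r$ move $\gamma$? Define
\[
\gamma_U(r)=\max\{\gamma:\ \bm P\ge0\text{ has marginals }\bm p_1,\bm p_0,\ \rank(\bm P)\le r\},
\]
and let $\gamma_L(r)$ be the minimum. The feasible set is not convex in general, so these are no longer linear programs.

Rank $r$ means that the potential outcomes have $r-1$ nonzero canonical correlations, as in the correlation models of \citet{Goodman}. An important special case is the \emph{$r$-class model}, in which $Y(1)$ and $Y(0)$ are independent given a variable with at most $r$ values. Every matrix of rank two is a two-class model, but for larger $r$ the rank condition is strictly weaker \citep{CR}. The $r$-class model also underlies any Mann--Whitney analysis with $r$ strata. We are not aware of earlier sharp bounds on $\gamma$ under either restriction.

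Section~\ref{sec:main} states the results and says which cases remain open. Section~\ref{sec:strata} turns to stratified analyses and inference, and Section~\ref{sec:data} to two trials. The proofs are in the Supporting Information.

\section{Main results: Bounds on $\gamma$ at rank $r$}\label{sec:main}

\subsection{Notation and a first inequality}

Let $F_j=\sum_{l<j}p_{+l}$ and $G_j=\sum_{k<j}p_{k+}$ for $j=0,\ldots,J$. For $0\le t\le1$, the matrix
\begin{equation}\label{eq:shrink}
(1-t)\bm P+t\,\bm p_1\bm p_0^\tp=\{(1-t)\bm I+t\,\bm p_1\bm 1^\tp\}\bm P
\end{equation}
has the marginals of $\bm P$ and no larger rank. If $\bm P$ is an $r$-class model, so is \eqref{eq:shrink}, with the same class sizes. Under each of these restrictions, the values of $\gamma$ compatible with given marginals therefore form an interval containing $\gamma_I$. Exchanging the two arms negates $\gamma$ and $\gamma_I$ and turns upper bounds into lower bounds.

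To see why the rank matters, draw a second, independent unit $\{Y'(1),Y'(0)\}$. Then
\begin{equation}\label{eq:pair}
\gamma-\gamma_I=E[\chi\{Y(1)\}-\chi\{Y'(1)\}],\qquad \chi(y)=\frac{\sgn\{y-Y(0)\}-\sgn\{y-Y'(0)\}}{2}.
\end{equation}
Given the two control outcomes, the range of $\chi$ lies in $[0,1]$ or in $[-1,0]$. In an $r$-class model with class sizes $w_1,\ldots,w_r$, two units from the same class contribute zero on average. Hence
\begin{equation}\label{eq:gini}
|\gamma-\gamma_I|\le1-\sum_s w_s^2\le1-1/r.
\end{equation}
A general matrix of rank $r$ has no such decomposition into $r$ classes. The bound $1-1/r$ nevertheless holds, and it forms part of the exact boundary.

\subsection{Sharp bounds given $\gamma_I$}

For $r\ge2$, define the continuous nondecreasing function
\[
h_r(x)=\begin{cases}
2\sqrt{(1-1/r)(1+x)}-1, & -1\le x\le-1/r,\\
x+1-1/r, & -1/r\le x\le1/r,\\
1, & 1/r\le x\le1.
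\end{cases}
\]

\begin{theorem}\label{thm:region}
If $\rank(\bm P)\le r$ with $r\ge2$, then
\begin{equation}\label{eq:region}
-h_r(-\gamma_I)\le\gamma\le h_r(\gamma_I).
\end{equation}
In particular, $|\gamma-\gamma_I|\le1-1/r$. Conversely, if $J\ge2r+1$, every pair $(\gamma_I,\gamma)\in[-1,1]^2$ satisfying \eqref{eq:region} arises from an $r$-class model.
\end{theorem}

Sharpness here is over all marginals with the given $\gamma_I$. Solving $h_r(-\gamma_I)=0$ shows when a sign reversal is excluded.

\begin{corollary}\label{cor:sign}
If $\rank(\bm P)\le r$ with $r\ge2$, and $|\gamma_I|>(3r-4)/(4r-4)$, then $\gamma$ has the sign of $\gamma_I$. For $J\ge2r+1$, the threshold cannot be lowered.
\end{corollary}

The threshold is $1/2$ for $r=2$ and $5/8$ for $r=3$, and it tends to $3/4$.

\begin{remark}
The inequality $|\gamma-\gamma_I|\le1-1/r$ has a geometric counterpart. \citet[Theorem~4.1]{ABKS} proved that a closed billiard trajectory in a convex body in $\mathbb R^n$ with the origin in its interior has length at least $2+2/n$, measured in the gauge of that body. With $n=r-1$, their theorem offers another route to this inequality. Our proof is probabilistic and also gives the curved part of $h_r$.
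\end{remark}

\subsection{The rank needed for given marginals}

We now fix both marginals and suppose that they are positive, with $1/K\le p_{+j}/p_{j+}\le K$ for all $j$. Let $R$ be the piecewise linear function with $R(G_j)=F_j$, so that
\begin{equation}\label{eq:K}
1/K\le\frac{R(y)-R(x)}{y-x}\le K\qquad(0\le x<y\le1).
\end{equation}
This subsection also covers \emph{continuous outcomes}. By this we mean that the distribution functions $F$ of $Y(0)$ and $G$ of $Y(1)$ are continuous and that $F=R\circ G$ for some $R$ satisfying \eqref{eq:K}. Rank at most $r$ then means that the joint law has a density $\sum_{s=1}^r f_s(y_1)g_s(y_0)$ with respect to the product of its marginals, with integrable factors of either sign. The bounds become suprema and infima. Put $\omega=\max_j p_{+j}$ for ordinal outcomes and $\omega=0$ for continuous ones.

Let $d_0=\max_x\{x-R(x)\}$. For $d_0<d<1$, run the recursion
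\begin{equation}\label{eq:rec}
x_0=0,\qquad x_{i+1}=R(x_i)+d,\qquad N(d)=\min\{i:x_i\ge1\}.
\end{equation}
Each step has length at least $d-d_0$, so $2\le N(d)<\infty$.

\begin{theorem}\label{thm:rank}
Assume \eqref{eq:K}, let $d_0<d<1$, and write $N=N(d)$.
\begin{enumerate}
\item[(a)] Every joint law with the given marginals and $\gamma\ge1-2d$ has rank at least
\[
N\left\{1-6\sqrt{\frac{\log(2K)}{\log N}}\right\}.
\]
\item[(b)] Some $N$-class model with the given marginals has $\gamma\ge1-2d-2\omega$.
\end{enumerate}
\end{theorem}

For continuous outcomes, the least rank that reaches $1-2d$ is thus $\{1+o(1)\}N(d)$ as $d\downarrow d_0$, and to first order general low-rank laws do no better than latent classes. Part (a) is informative only for very large $N$. It determines how fast the rank restriction loses its force.

\begin{corollary}\label{cor:rates}
For continuous outcomes satisfying \eqref{eq:K}, the following hold as $r\to\infty$.
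\begin{enumerate}
\item[(a)] If the marginals are equal, then $1-\gamma_U(r)\sim2/r$.
\item[(b)] If $R$ is twice continuously differentiable and $x-R(x)$ has a unique maximizer $x_*$ on $[0,1]$, with $0<x_*<1$ and $R''(x_*)>0$, then
\[
\gamma_U-\gamma_U(r)\sim\frac{4\pi^2}{R''(x_*)\,r^2}.
\]
\item[(c)] If $R(x)>x$ on $(0,1)$, $R'(0)=a>1$ and $R'(1)=1/b<1$, then
\[
\log\{1-\gamma_U(r)\}\sim-\frac{r}{1/\log a+1/\log b}.
\]
\end{enumerate}
\end{corollary}

For example, a continuous proportional odds model with odds ratio $\theta>1$ in favor of treatment has $R(x)=\theta x/\{1+(\theta-1)x\}$. Part (c) applied to $R$ and part (b) applied to $R^{-1}$ give
\[
1-\gamma_U(r)=\theta^{-r/2+o(r)},\qquad \gamma_L(r)-\gamma_L\sim\frac{2\pi^2\sqrt\theta}{(\theta-1)r^2}.
\]
Getting very close to the pessimistic end of the identified interval therefore takes far more complicated dependence than getting equally close to the optimistic end.

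\subsection{Sharp bounds for latent classes}

Let $\Delta=\max_{0\le j\le J}(F_j-G_j)\ge0$ be the largest of the distributional causal effects $\pr\{Y(1)\ge j\}-\pr\{Y(0)\ge j\}$.

\begin{theorem}\label{thm:null}
In an $r$-class model with $r\ge2$ and $\Delta\le1/r$,
\[
\gamma\le\begin{cases}
(1-1/r)^2+2\Delta, & \Delta\le(r-1)/r^2,\\
1-(1-r\Delta)^2, & \Delta\ge(r-1)/r^2.
\end{cases}
\]
For each $\Delta\in[0,1/r]$, some $r$-class model with $J=2r+1$ attains equality. For $\Delta=0$, this model can be taken to have $\bm p_1=\bm p_0$.
\end{theorem}

With two classes of equal size, we can solve the problem for every pair of ordinal marginals. Let $\|x\|$ be the distance from $x$ to the nearest integer. For $j,m=0,\ldots,J-1$, put
\begin{gather*}
a^{(j)}_l=\|F_{l+1}-F_j\|-\|F_l-F_j\|,\qquad b^{(m)}_k=\|G_{k+1}-G_m\|-\|G_k-G_m\|,\\
\zeta_{jm}=\sum_{k,l}\sgn(k-l)\,b^{(m)}_k a^{(j)}_l.
\end{gather*}

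\begin{theorem}\label{thm:two}
Among two-class models with class sizes $1/2$ and marginals $\bm p_1,\bm p_0$, the sharp bounds on $\gamma$ are
\[
\gamma_I\pm\max_{0\le j\le J-1}\ \max_{0\le m\le J-1}|\zeta_{jm}|.
\]
\end{theorem}

To picture the extremal models, join the top of the scale to the bottom to form a circle. The control distribution is cut into two arcs of mass $1/2$ starting at category $j$, and the treated distribution likewise starting at category $m$. Each class receives one arc of each.

\begin{remark}
Two questions remain open. We have no formula for $\gamma_U(r)$ at fixed $r\ge2$ and arbitrary marginals; for $r=2$, this would require unequal class sizes in Theorem~\ref{thm:two}. We also do not know whether equal marginals and $\rank(\bm P)\le r$ imply $\gamma\le(1-1/r)^2$ when $r\ge3$. Theorem~\ref{thm:rank}(a) with $K=1$ confirms this to first order, giving $1-\gamma\ge\{2-o(1)\}/r$ uniformly in $J$.
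\end{remark}

\section{Stratified analyses and inference}\label{sec:strata}

\subsection{Non-collapsibility}

Suppose that a pretreatment covariate has $r$ levels with probabilities $w_s$, and let $\gamma_I^{(s)}$ be the Mann--Whitney contrast within level $s$. The adjusted parameter used by \citet{AK} and \citet[Section~3.2]{LZD} is $\gamma_{\rm adj}=\sum_s w_s\gamma_I^{(s)}$. It is the value of $\gamma$ under the $r$-class model that makes the potential outcomes independent within levels. All our bounds thus apply to $\gamma_{\rm adj}$, whatever the true joint distribution is; Theorem~\ref{thm:two} applies when there are two levels of equal size.

In particular, Theorem~\ref{thm:region} gives the exact extent to which the adjusted and unadjusted analyses of a randomized trial can disagree. \citet{TB} used nontransitive dice to show that $\gamma_{\rm adj}$ can be nonzero when the two arms have the same distribution. By Theorem~\ref{thm:null}, the largest such value is $1/4$ with two strata and $4/9$ with three.

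\subsection{Estimation and confidence intervals}

The bounds in Theorems~\ref{thm:region} and~\ref{thm:two} are continuous in the marginals, so consistent estimates of the marginals give consistent estimates of the bounds. Because $h_r$ is monotone, any confidence interval $[L,U]\subseteq[-1,1]$ for $\gamma_I$ yields the interval $[-h_r(-L),h_r(U)]$, which covers $\gamma$ with at least the same probability whenever $\rank(\bm P)\le r$.

\section{Applications}\label{sec:data}

The first example is the sexual assault resistance trial of \citet{Senn}, with the counts reported by \citet{LZD}. From worst to best category, they are $(23,15,48,67,121,177)$ under treatment and $(42,40,62,103,184,11)$ under control. The second is the stroke trial of \citet{Berk}, as tabulated by \citet{MR}, with counts $(49,13,52,43,49,27)$ and $(59,32,81,44,35,16)$. The following are point estimates.

\begin{center}
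\begin{tabular}{lccc}
\hline
Trial & $\gamma_I$ & Two equal classes & No restriction\\
\hline
Assault resistance & $0.387$ & $[0.139,\ 0.634]$ & $[0.028,\ 0.900]$\\
Stroke & $0.158$ & $[-0.070,\ 0.387]$ & $[-0.302,\ 0.641]$\\
\hline
\end{tabular}
\end{center}

In both trials, a single balanced binary trait already produces about half of the unrestricted width. In the stroke trial, it is enough to reverse the sign of the estimate obtained under independence.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supporting Information}\end{center}

\section{Overview and notation}

Section~\ref{sec:lemmas} collects four lemmas. The later sections prove Theorem~\ref{thm:region}, Theorem~\ref{thm:rank}, Corollary~\ref{cor:rates}, Theorem~\ref{thm:null} and Theorem~\ref{thm:two}, in that order. For vectors $a$ and $b$ indexed by the categories, write
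\[
B(a,b)=\sum_{k,l}\sgn(k-l)\,b_k a_l=-B(b,a).
\]

We twice \emph{spread} the outcomes over the real line. Assign consecutive intervals to the categories, giving positive length to each category with $p_{k+}>0$. Given the potential outcomes, draw $X$ and $Y$ independently and uniformly from the intervals of $Y(0)$ and $Y(1)$, respectively. This keeps strict comparisons almost surely and breaks ties fairly. Thus, for an independent copy $(X',Y')$,
\begin{equation}\label{eq:spread}
\pr(Y>X)=\frac{1+\gamma}{2},\qquad\pr(Y'>X)=\frac{1+\gamma_I}{2}.
\end{equation}
Any table with entries $\pr(Y\in I_a,X\in I_b)$ is obtained from $\bm P$ by left and right matrix multiplication, so its rank is at most $\rank(\bm P)$.

\section{Lemmas and their proofs}\label{sec:lemmas}

The first lemma is a standard trace argument. The logarithm of the sum in it is known as maximal leakage \citep{IWK}.

\begin{lemma}\label{le:trace}
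Let $\nu_k=\max_l p_{kl}/p_{+l}$, the maximum being over $l$ with $p_{+l}>0$. Then $\sum_k\nu_k\le\rank(\bm P)$.
\end{lemma}

\begin{proof}
Let $l(k)$ attain the maximum for $k$. The $J\times J$ matrix with $(k,k')$ entry $p_{k,l(k')}/p_{+,l(k')}$ is column-stochastic, so its eigenvalues have modulus at most one. Its columns are multiples of columns of $\bm P$, so at most $\rank(\bm P)$ eigenvalues are nonzero. Its trace is $\sum_k\nu_k$.
\end{proof}

\begin{lemma}\label{le:overlap}
Let $Y$ have a conditional Lebesgue density $f(y\mid x)\le1$ given $X=x$, and let $g$ be its marginal density. For an independent copy $(X',Y')$,
\[
2\{\pr(Y>X)-\pr(Y'>X)\}\le1-\int g^2.
\]
\end{lemma}

\begin{proof}
As in \eqref{eq:pair}, the left side is $E\{\chi(Y)-\chi(Y')\}$, where $\chi$ is almost everywhere plus or minus the indicator of the interval between $X$ and $X'$. Given $X=x$ and $X'=x'$, this expectation is at most the total variation distance between the conditional laws, which is
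\[
1-\int\min\{f(y\mid x),f(y\mid x')\}\,dy\le1-\int f(y\mid x)f(y\mid x')\,dy.
\]
Now average over $x$ and $x'$.
\end{proof}

Nearly diagonal matrices are known to have high rank \citep{Alon}. We need a version for nearly triangular matrices.

\begin{lemma}\label{le:det}
Let $\bm Q$ be a nonnegative $n\times n$ matrix with row sums at most one and diagonal entries at least $\eta>0$. Suppose that all its entries above the diagonal together sum to at most one. If $k=n-\rank(\bm Q)\ge1$, then
\[
k\log(k/e)\le n\log(1/\eta).
\]
\end{lemma}

\begin{proof}
Write $\bm Q=\bm L+\bm U$, where $\bm U$ is the part strictly above the diagonal. The sum of the singular values of a matrix is at most the sum of the absolute values of its entries. Hence the singular values of $\bm L$ sum to at most $n$, and those of $\bm U$ to at most one. Order singular values decreasingly. Since $\bm Q$ has rank $n-k\ge1$, Weyl's inequality gives $\sigma_{n-k+i}(\bm L)\le\sigma_i(\bm U)$, so the $k$ smallest singular values of $\bm L$ sum to at most one. Applying the arithmetic--geometric mean inequality separately to these and to the other $n-k$ gives
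\[
\eta^n\le\det\bm L\le\Big(\frac{n}{n-k}\Big)^{n-k}k^{-k}\le(e/k)^k.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:class}
Let $\alpha$ and $\beta$ be nonnegative vectors, each with sum $w>0$. Let $M$ and $m$ be the maximum and minimum of $D_j=\sum_{i<j}(\alpha_i-\beta_i)$ over $j=0,\ldots,J$. Then
\[
B(\alpha,\beta)/w\le2M-(M-m)^2/w.
\]
\end{lemma}

\begin{proof}
Because $B(\alpha,\alpha)=0$ and $D_J=0$, we have $B(\alpha,\beta)=B(\alpha,\beta-\alpha)=\sum_j\alpha_j(D_j+D_{j+1})$. Since $\alpha_j\ge(D_{j+1}-D_j)_+$, where $x_+=\max(x,0)$,
\[
2Mw-B(\alpha,\beta)=\sum_j\alpha_j(2M-D_j-D_{j+1})\ge\sum_j\{(M-D_j)^2-(M-D_{j+1})^2\}_+.
\]
The sequence $(M-D_j)^2$ ends where it starts and takes both values $0$ and $(M-m)^2$. Its total decrease is therefore at least $(M-m)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:region}}

Put $c=1-1/r$, $\psi=(1+\gamma)/2$ and $\phi=(1+\gamma_I)/2$. By symmetry and \eqref{eq:shrink}, it suffices to prove the upper bound and to attain it for each $\gamma_I$.

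\subsection{Step 1: The inequality}

Spread the outcomes over consecutive intervals of lengths $\nu_0,\ldots,\nu_{J-1}$, starting at zero. By Lemma~\ref{le:trace}, both $X$ and $Y$ lie in $[0,r]$. Given $X$ and $Y(0)=l$, the density of $Y$ on the $k$th interval is $p_{kl}/(p_{+l}\nu_k)\le1$. Hence $f(y\mid x)\le1$.

We next move the harmed units as far down as this density bound allows. Let $H(x)=\pr(Y\le x\mid X=x)$, so that $H(x)\le\min(x,1)$. Define $Y^*$ by the conditional density
\[
f^*(y\mid x)=\bm1\{0<y<H(x)\}+f(y\mid x)\,\bm1\{y>x\}\le1.
\]
Then $\pr(Y^*>X)=\psi$. Given $X=x$, the distribution function of $Y^*$ is $\min\{y,H(x)\}$ for $0\le y\le x$, and it agrees with that of $Y$ for $y>x$. So $Y^*$ is stochastically no larger than $Y$, and an independent copy of $Y^*$ exceeds $X$ with probability at most $\phi$. Moreover,
\[
u=\pr(Y^*\le1)\ge E\{H(X)\}=1-\psi.
\]
Apply Lemma~\ref{le:overlap} to $(X,Y^*)$, and then the Cauchy--Schwarz inequality on $[0,1]$ and on $[1,r]$:
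\begin{equation}\label{eq:quad}
\gamma-\gamma_I=2(\psi-\phi)\le1-u^2-\frac{(1-u)^2}{r-1}.
\end{equation}
The right side has its maximum $c$ at $u=1/r$. Thus $\gamma\le\gamma_I+c$, which with $\gamma\le1$ proves the bound for $\gamma_I\ge-1/r$.

If $\gamma_I\le-1/r$, then $\gamma\le\gamma_I+c$ gives $\psi\le c$, so $u\ge1-\psi\ge1/r$. The right side of \eqref{eq:quad} decreases in $u$ on this range. Hence $2(\psi-\phi)\le2\psi-\psi^2/c$, that is, $\psi\le\sqrt{c(1+\gamma_I)}$, as required.

\subsection{Step 2: Attaining the boundary}

Use the categories $0,\ldots,2r$. In class $s=1,\ldots,r-1$, set $Y(0)=2s-1$ and $Y(1)=2s$. In class $r$, set $Y(0)=2r-1$, and let $Y(1)$ be $2r$ with probability $v$ and $0$ otherwise. Three choices of the parameters trace the three pieces of $h_r$.
\begin{enumerate}
\item[(I)] For $t\in[0,c]$, take $v=0$, $w_r=1-t$, and $w_s=t/(r-1)$ for $s<r$. Then $\psi=t$ and $\phi=\sum_{s'\le s<r}w_sw_{s'}=t^2/(2c)$.
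\item[(II)] For $v\in[0,1]$, take all $w_s=1/r$. Then $\gamma=1-2(1-v)/r$ and $\gamma_I=(2v-1)/r$.
\item[(III)] Take $v=1$ and arbitrary class sizes. Then $\gamma=1$, and $\gamma_I=\sum_s w_s^2$ ranges over $[1/r,1]$.\qed
\end{enumerate}

\section{Proof of Theorem~\ref{thm:rank}}

\subsection{Step 1: The lower bound on the rank}

Let the joint law have rank at most $r$ and $\gamma\ge1-2d$. For ordinal outcomes, spread category $j$ over $(G_j,G_{j+1})$. For continuous outcomes, let $X=G\{Y(0)\}$ and $Y=G\{Y(1)\}$; these are tied with probability zero because the law has a density with respect to the product of its marginals. In both cases $Y$ is uniform on $[0,1]$, $X$ has distribution function $R$, $\pr(Y<X)\le d$, and every table formed by grouping $X$ and $Y$ has rank at most $r$.

Write $T(x)=R(x)+d$. Let $x_*$ minimize $T(x)-x$, with minimum $s_*=d-d_0>0$. Put
\[
\varepsilon=\sqrt{\log(2K)/\log N},\qquad m=\lfloor1/\varepsilon\rfloor,\qquad\eta=(2K)^{-2m}.
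\]
We may assume that $\varepsilon<1/6$, since otherwise there is nothing to prove.

\paragraph{Intervals with large diagonal probability}
The first $N-1$ steps of \eqref{eq:rec} lie in $[0,1)$. Take from them $q=\lfloor(N-1)/(m+1)\rfloor$ consecutive runs of $m+1$ steps each. Within one run, relabel the points $x_0,\ldots,x_{m+1}$ and let $\ell_i=x_{i+1}-x_i$. By \eqref{eq:K}, $\ell_{i+1}=R(x_{i+1})-R(x_i)\ge\ell_i/K$. Define
\[
\theta_0=0,\qquad\theta_i=(2K^2)^{i-m}\quad(1\le i\le m),\qquad y_i=x_i+\theta_i\ell_i,
\]
so that $x_0=y_0<\cdots<y_m=x_{m+1}$. For $0\le i<m$,
\[
T(y_i)\le x_{i+1}+K\theta_i\ell_i\le x_{i+1}+\tfrac12\theta_{i+1}\ell_{i+1},\qquad
y_{i+1}-y_i\le\ell_i+\ell_{i+1}\le2K\ell_{i+1}.
\]
Therefore
\[
y_{i+1}-T(y_i)\ge\tfrac12\theta_{i+1}\ell_{i+1}\ge\frac{\theta_1}{4K}(y_{i+1}-y_i)\ge\eta\,(y_{i+1}-y_i).
\]
The runs together give $mq$ disjoint intervals $I=(y,y']$ with $y'-T(y)\ge\eta|I|$. Each has length $|I|\ge T(y)-y\ge s_*$, and
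\begin{equation}\label{eq:diag}
\pr(X\in I,Y\in I)\ge\pr(X>y,Y\le y')-\pr(Y<X)\ge y'-R(y)-d\ge\eta|I|.
\end{equation}

\paragraph{A nearly triangular table}
Discard the interval with $x_*$ in its interior, if there is one. List the remaining $n\ge mq-1$ intervals as $I_1,\ldots,I_n$: first those to the right of $x_*$ in increasing order, and then those to its left in increasing order. Let
\[
Q_{ab}=\pr(Y\in I_a,X\in I_b)/|I_a|.
\]
This matrix has rank at most $r$ and row sums at most one. By \eqref{eq:diag}, its diagonal entries are at least $\eta$.

Suppose that $Y\in I_a$ and $X\in I_b$ with $a<b$. Then either $Y<X$ with both on the same side of $x_*$, or $X\le x_*<Y$. These events have total probability at most
\[
\pr(Y<X)-\pr(Y\le x_*<X)+\pr(X\le x_*<Y)\le d+R(x_*)-x_*=s_*.
\]
Since every $|I_a|\ge s_*$, the entries of $\bm Q$ above the diagonal sum to at most one. Lemma~\ref{le:det} therefore applies.

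\paragraph{Counting}
From $N\ge2^{1/\varepsilon^2}$ and $1/\varepsilon>6$ we get $m+2\le\varepsilon N$ and $\varepsilon\sqrt N\ge1$. Since $m/(m+1)\ge1-\varepsilon$,
\[
n\ge\frac{m}{m+1}(N-1-m)-1\ge(1-\varepsilon)N-m-2\ge(1-2\varepsilon)N.
\]
Let $k=n-\rank(\bm Q)$. If $k\le e\sqrt N$, then $k\le4\varepsilon N$. Otherwise, Lemma~\ref{le:det} and $n\le N$ give $\tfrac12k\log N\le2mN\log(2K)$, so again $k\le4m\varepsilon^2N\le4\varepsilon N$. Hence $r\ge n-k\ge(1-6\varepsilon)N$.

\subsection{Step 2: A model with $N$ classes}

The construction is a blockwise version of the cyclic shift of quantiles that attains the classical bounds for a sum of two random variables \citep{Rusch}. Let $d'=d+\omega$. If $d'\ge1$, independence already satisfies (b), so assume $d'<1$. Take the points in \eqref{eq:rec} and lower $x_N$ to one.

For $i=0,\ldots,N-1$, give class $i$ probability $x_{i+1}-x_i$. Within it, draw $V$ uniformly from $(x_i,x_{i+1})$, and independently draw $U$ uniformly from $(x_i-d',x_{i+1}-d')$. Unconditionally, $V$ and $U\bmod1$ are uniform on $[0,1]$. Let $Y(1)$ be the treated quantile at $V$, and let $Y(0)$ be the control quantile at $U\bmod1$. This is an $N$-class model with the given marginals.

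In class $i$, we have $U<x_{i+1}-d'\le R(x_i)-\omega\le R(V)-\omega$. On the event $U>0$, this forces $Y(0)<Y(1)$. Indeed, for continuous outcomes it says that $F\{Y(0)\}<F\{Y(1)\}$, and for ordinal outcomes with $Y(1)=k$ it gives $U<F_{k+1}-\omega\le F_k$. As $\pr(U>0)=1-d'$, we obtain $\gamma\ge1-2d'$.\qed

\section{Proof of Corollary~\ref{cor:rates}}

Every joint law has $\pr\{Y(1)<Y(0)\}\ge\sup(G-F)=d_0$. With Theorem~\ref{thm:rank}(b), this gives $\gamma_U=1-2d_0$. Write $\gamma_U(r)=\gamma_U-2t_r$.

Suppose that $N(d_0+t)\sim g(t)$ as $t\downarrow0$, where $g$ is continuous and strictly decreasing with $g(0+)=\infty$. We claim that $g(t_r)\sim r$. Fix $\delta\in(0,1)$, and define $t^-<t^+$ by $g(t^-)=(1+\delta)r$ and $g(t^+)=(1-\delta)r$. For large $r$, Theorem~\ref{thm:rank}(b) gives $t_r\le t^+$, and Theorem~\ref{thm:rank}(a) gives $t_r\ge t^-$. This proves the claim. It remains to find $g$ in each case.

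(a) Here $d_0=0$ and $N(t)=\lceil1/t\rceil$, so $g(t)=1/t$.

(b) Let $\kappa=R''(x_*)$, and let $\ell(x)=R(x)-x+d_0+t$ be the length of a step from $x$. Choose a neighborhood $W$ of $x_*$, independent of $t$, on which $|\ell'|\le\delta$ and $\ell(x)-t$ is within a factor $1\pm\delta$ of $\kappa(x-x_*)^2/2$. Steps starting outside $W$ have lengths bounded below, so there are $O(1)$ of them. Along a step contained in $W$, the function $\ell$ stays within a factor $1\pm\delta$ of the step length. Such a step thus contributes between $1/(1+\delta)$ and $1/(1-\delta)$ to $\int dx/\ell(x)$. By \eqref{eq:K} and $T(x_*)=x_*+t$, the steps crossing the ends of $W$ stay a fixed distance from $x_*$ for small $t$, and contribute $O(1)$. Letting $t\downarrow0$ and then $\delta\downarrow0$ gives
\[
g(t)=\int_{-\infty}^{\infty}\frac{dx}{t+\kappa x^2/2}=\pi\sqrt{\frac{2}{\kappa t}},
\]
so $2t_r\sim4\pi^2/(\kappa r^2)$.

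(c) Here $d_0=0$. Take $\delta$ small. In a fixed neighborhood of zero, $x_{i+1}$ lies between $(a-\delta)x_i+t$ and $(a+\delta)x_i+t$. Up to $O(1)$, the number of steps needed to leave it therefore lies between $\log(1/t)/\log(a+\delta)$ and $\log(1/t)/\log(a-\delta)$. In a fixed neighborhood of one, $z_i=1-x_i$ satisfies
\[
(1/b-\delta)z_i-t\le z_{i+1}\le(1/b+\delta)z_i-t.
\]
By \eqref{eq:K}, the first $z_i$ in this neighborhood is bounded away from zero for small $t$. Up to $O(1)$, the number of further steps until $z_i\le0$ thus lies between the two values $\log t/\log(1/b\pm\delta)$. There are $O(1)$ steps between the two neighborhoods. Letting $\delta\downarrow0$ gives $g(t)=(1/\log a+1/\log b)\log(1/t)$.\qed

\section{Proof of Theorem~\ref{thm:null}}

\subsection{Step 1: The inequality}

Omit empty classes. Let $\alpha^{(s)}$ and $\beta^{(s)}$ be $w_s$ times the control and treated distributions in class $s$, so that $\gamma=\sum_sB(\alpha^{(s)},\beta^{(s)})/w_s$. Define $D_j^{(s)}$, $M_s$ and $m_s\le0$ as in Lemma~\ref{le:class}. Put $\rho_s=M_s-m_s$, $d=-\sum_s m_s\ge0$ and $t=\Delta+d$.

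For every $j$, we have $\sum_sD_j^{(s)}=F_j-G_j\le\Delta$. Choosing $j$ with $D_j^{(s)}=M_s$ gives $M_s+\sum_{s'\ne s}m_{s'}\le\Delta$, that is, $\rho_s\le t$. By Lemma~\ref{le:class} and the Cauchy--Schwarz inequality,
\[
\gamma\le-2d+\sum_s\Big(2\rho_s-\frac{\rho_s^2}{w_s}\Big)\le1-\Big(1-\sum_s\rho_s\Big)^2-2d\le1-(1-rt)_+^2-2(t-\Delta).
\]
The last expression is concave in $t$, with unconstrained maximizer $(r-1)/r^2$. Over $t\ge\Delta$, it is largest at $t_*=\max\{\Delta,(r-1)/r^2\}$, where it equals the stated bound.

\subsection{Step 2: Attaining the bound}

Take classes $s=0,\ldots,r-1$ of size $1/r$. In class $s$, put control mass $t_*$ at category $2s$ and $1/r-t_*$ at $2s+1$. Put treated mass $1/r-t_*$ at $2s+1$ and $t_*$ at $2s+2$. No unit is harmed and ties have probability $(1-rt_*)^2$, so $\gamma=1-(1-rt_*)^2$.

In the last class, now move treated mass $t_*-\Delta$ from category $2r$ to category $0$. This mass changes from benefit to harm, so $\gamma$ falls by $2(t_*-\Delta)$ and equals the bound. The resulting marginals satisfy $F_j-G_j=\Delta$ for all $j=1,\ldots,2r$. In particular, they coincide when $\Delta=0$.\qed

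\section{Proof of Theorem~\ref{thm:two}}

The distributions within the two classes can be written as $\bm p_0\pm a$ and $\bm p_1\pm b$, where
\begin{equation}\label{eq:feasible}
|a_l|\le p_{+l},\qquad|b_k|\le p_{k+},\qquad\sum_l a_l=\sum_k b_k=0.
\end{equation}
Conversely, each such pair defines a model, with $\bm P=\bm p_1\bm p_0^\tp+ba^\tp$ and $\gamma-\gamma_I=B(a,b)$. The pairs $(\pm a^{(j)},b^{(m)})$ satisfy \eqref{eq:feasible}, so both stated bounds are attained. Since $a$ may be replaced by $-a$, it remains to prove that $B(a,b)\le\max_{j,m}|\zeta_{jm}|$.

For real $\theta$, define
\[
a_l(\theta)=\|F_{l+1}-\theta\|-\|F_l-\theta\|,\qquad b_k(\theta)=\|G_{k+1}-\theta\|-\|G_k-\theta\|.
\]
These \emph{arc vectors} count the quantiles in $[\theta,\theta+1/2)$ modulo one positively and the others negatively. The map $\theta\mapsto a(\theta)$ is periodic and piecewise linear, and at each breakpoint it equals some $\pm a^{(j)}$. The same holds for $b(\theta)$ and the $\pm b^{(m)}$. By bilinearity, $B\le\max_{j,m}|\zeta_{jm}|$ on pairs of arc vectors. We show that any feasible pair can be replaced by such a pair without decreasing $B$.

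\subsection{Step 1: Replacing $b$ by an arc vector}

Let $A$ be the $J$-periodic function with $A(k)=\sum_{l<k}a_l$ that is linear on each cell $[k,k+1]$. Then $B(a,b)=\sum_k b_k\{A(k)+A(k+1)\}$, and for every constant $c$,
\begin{equation}\label{eq:mid}
B(a,b)=2\sum_k b_k\{A(k+\tfrac12)-c\}\le2\sum_k p_{k+}\,|A(k+\tfrac12)-c|.
\end{equation}

Let $\mu$ put mass $p_{k+}$ at $k+1/2$ on the circle $\mathbb R/J\mathbb Z$. Approximate $\mu$ weakly by probability measures $\mu_n$ with positive densities. Let $\iota_n(z)$ be the point such that $z$ and $\iota_n(z)$ cut the circle into two arcs of $\mu_n$-mass $1/2$. The map $\iota_n$ is a continuous involution without fixed points. The function $A(z)-A\{\iota_n(z)\}$ changes sign under it, and so has a zero $z_n$. Along a subsequence, $z_n$ and $\iota_n(z_n)$ converge to cuts $z\le z'\le z+J$ with the following properties:
\begin{enumerate}
\item[(i)] $A(z)=A(z')$; we take this common value as $c$.
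\item[(ii)] The open arcs $(z,z')$ and $(z',z+J)$ each have $\mu$-mass at most $1/2$.
\item[(iii)] If both cuts lie in the interior of the same cell modulo $J$, then $A=c$ on that cell.
\end{enumerate}
Property (iii) holds because the cell then contains the distinct points $z_n$ and $\iota_n(z_n)$ for large $n$.

By (ii), the treated mass in the two open arcs occupies two disjoint arcs of the quantile circle, each of length at most $1/2$. A diameter separates them. So some arc vector $\tilde b$ has $\tilde b_k=p_{k+}$ whenever $k+1/2$ lies in $(z,z')$, and $\tilde b_k=-p_{k+}$ whenever it lies in $(z',z+J)$, modulo $J$.

Let $\tilde A=|A-c|$ on $[z,z']$ and $\tilde A=-|A-c|$ on $[z',z+J]$, extended periodically. It is continuous by (i), and $|\tilde A'|=|A'|$ almost everywhere. Hence $\tilde a_l=\tilde A(l+1)-\tilde A(l)$ satisfies \eqref{eq:feasible}. For every $k$, we claim that
\[
\tilde b_k\{\tilde A(k)+\tilde A(k+1)\}\ge2p_{k+}\,|A(k+\tfrac12)-c|.
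\]
If the interior of the cell contains no cut, this is the triangle inequality. If it contains exactly one, then $A-c$ vanishes at the cut, so $\tilde A$ equals $A-c$ or $c-A$ throughout the cell, and equality holds. If it contains both, the two sides vanish by (iii). Summing over $k$ and using \eqref{eq:mid} gives $B(\tilde a,\tilde b)\ge B(a,b)$.

\subsection{Step 2: Replacing $a$ by an arc vector}

By antisymmetry, $B(a,\tilde b)=-\sum_l a_lC_l$, where $C_l=\sum_{k<l}\tilde b_k+\sum_{k\le l}\tilde b_k$. Read cyclically, $\tilde b$ is a run of nonnegative entries followed by a run of nonpositive entries. The increments $C_{l+1}-C_l=\tilde b_l+\tilde b_{l+1}$, with indices modulo $J$, inherit this pattern. Thus $C$ rises once and falls once around the circle.

Subject to \eqref{eq:feasible}, the sum $-\sum_l a_lC_l$ is maximized by counting positively the half of the control mass on which $C$ is smallest, and negatively the other half. Given the shape of $C$, these halves can be taken to be arcs. Hence some $\theta$ satisfies
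\[
B\{a(\theta),\tilde b\}\ge B(\tilde a,\tilde b)\ge B(a,b),
\]
which proves the theorem.\qed

\end{document}
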